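# Squaring the Network Imbalance: The Sharp Balance Threshold for Decentralized EM under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Summary.** Li, Wu, Du and Wang (2024) showed that momentum network EM is as efficient as the whole-sample estimator of a Gaussian mixture when its momentum parameter and the network imbalance $s$ are both $o(N^{-1/2})$. Here $N$ observations are spread heterogeneously over $M$ sites. We determine how far the balance condition can be relaxed. Using only neighborhood averages, randomized rounding reduces the bias from order $s$ to order $s^2$ at polylogarithmic communication cost. Efficiency therefore survives whenever $s=o(N^{-1/4})$, and also whenever $s\le cM^{-1/2}$. A matching lower bound covers every algorithm that receives neighborhood averages. Once $s$ exceeds a constant multiple of $\max(N^{-1/4},M^{-1/2})$, the necessary and sufficient communication per site jumps to $\min(M,Ns^2)$, up to logarithms. The threshold is unchanged, up to logarithms, if the sites are numbered in advance and can read each neighbor's message separately.

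**Key words:** Communication complexity; Decentralized federated learning; EM algorithm; Gaussian mixture model; Heterogeneity; Row-stochastic network.

## 1. Introduction

### 1.1 Background

In decentralized federated learning, each site repeatedly averages the messages it receives. On a directed network a site does not know who listens to it, and some sites acquire more influence than others. When the sites hold different kinds of data, unequal influence causes bias.

Li et al. (2024) studied this effect for the Gaussian mixture model (GMM). They measured the imbalance of the averaging matrix $W$ by
$$\mathrm{SE}(W)=M^{-1/2}\|W^\top\mathbf 1-\mathbf 1\|.$$
For their momentum network EM (MNEM) algorithm and its semi-supervised version, the leading error term is $\eta+\mathrm{SE}(W)$ times a measure of heterogeneity, where $\eta$ is the momentum parameter. They obtain whole-sample efficiency when $\eta+\mathrm{SE}(W)=o(N^{-1/2})$.

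The analyst chooses $\eta$, but usually not the network. We therefore ask how much imbalance the best algorithm can tolerate, and what efficiency costs beyond that point.

### 1.2 Related Work

The measure $\mathrm{SE}(W)$ comes from Wu, Huang and Wang (2023), whose bounds for network gradient descent are also linear in it. Several methods remove the bias at a price. Push-sum requires out-degrees (Kempe, Dobra and Gehrke, 2003). Eigenvector corrections number the sites and exchange vectors of length $M$ (Mai and Abed, 2016; Liang et al., 2025). Randomized sketches transmit about $\delta^{-2}$ numbers for accuracy $\delta$, which means about $N$ numbers here (Mosk-Aoyama and Shah, 2008). These requirements do not shrink as the imbalance becomes small.

The closest network lower bound is due to Kuhn and Oshman (2011). They showed that approximating the unknown size of a directed network of diameter two requires order $\min(M,\delta^{-2})$ bits per site. Their theorem places no restriction on imbalance. Diakonikolas et al. (2025) determined the cost of counting distinct elements when few are duplicated. The two-party problem behind our Theorem 2 has the same rate as theirs. We need a version in which the sizes of the union and intersection are known. We prove it using an inequality of Hadar et al. (2019) and the cut-and-paste method of Bar-Yossef et al. (2004). The problem behind Theorem 4(b) is a relative of the cycle promise of Chen et al. (2012).

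Our algorithm borrows two ideas from other fields. Decoding an integer combination close to a given real combination underlies compute-and-forward (Nazer and Gastpar, 2011). Recovering a number from noisy residues at doubling scales is the principle of phase estimation (Kitaev, 1995). We know of no earlier use of these ideas to remove the bias of network averaging.

### 1.3 Our Contributions

The first contribution is a rounded network EM (RNEM) algorithm whose error is quadratic in $\mathrm{SE}(W)$. It uses the same neighborhood averages as MNEM and needs neither out-degrees nor site identifiers. If $\|W^\top\mathbf 1-\mathbf 1\|$ is below a small constant, it removes the bias altogether. Its averaging step applies to any bounded local statistics.

The second contribution is a lower bound showing that the square is optimal. Up to logarithms, the best error attainable with $T$ words per site is $\min(s^2,s/\sqrt T)$, provided $Ms^2$ is large and $T$ is below $M$. The bound holds on rapidly mixing networks of diameter two, even if all labels are observed.

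Section 2 gives the setting and shows that the linear bias of MNEM is real. Section 3 presents RNEM. Section 4 gives the lower bounds and the algorithms that match them, and Section 5 concludes. Proofs are in the Appendices.

## 2. Network Averaging and Its Bias

### 2.1 GMM and the EM Algorithm

Let $(X_i,Y_i)$, $1\le i\le N$, be independent, with $P(Y_i=k)=\alpha_k$ and $X_i\mid Y_i=k\sim N_p(\mu_k,\Sigma_k)$. The dimension $p$ and the number of classes $K\ge2$ are fixed. The sample is allocated to $M$ sites, each holding $n=N/M$ observations. The allocation may depend on the data. We call it *label-based* if it is independent of the features given the labels. Sorting by class is an example.

Following Li et al., collect $(\alpha_k,\alpha_k\mu_k,\alpha_k\Sigma_k)_{k\le K}$ into $\psi\in\mathbb R^q$, with true value $\psi_0$. The local EM map $\mathcal F_{(m)}(\psi)$ is the average, over the observations at site $m$, of
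$$\big(\pi_{ik},\ \pi_{ik}X_i,\ \pi_{ik}(X_i-\mu_k)(X_i-\mu_k)^\top\big)_{k\le K}.$$
Here $\pi_{ik}$ is the posterior class probability under $\psi$, or the class indicator if $Y_i$ is observed. The whole-sample estimator $\hat\psi$ is a fixed point of $\mathcal F=M^{-1}\sum_m\mathcal F_{(m)}$.

Our upper bounds use three conditions on the ball $\mathcal U=\{\|\psi-\hat\psi\|\le\rho\}$.

- **(A1)** $\|\mathcal F(\psi)-\hat\psi\|\le L\|\psi-\hat\psi\|$ for some $L<1$.
- **(A2)** Each $\mathcal F_{(m)}$ is $\Lambda_m$-Lipschitz, and $M^{-1}\sum_m\Lambda_m\le\Lambda$.
- **(A3)** $\|\mathcal F_{(m)}(\psi)\|_\infty\le H$ for every $m$, where $H$ is known.

Suppose that the contraction condition $\|E\dot{\mathcal F}(\psi_0)\|<1$ of Li et al. holds, and that any labels are revealed at random in the same fraction at each site. Then (A1)–(A3) hold with probability tending to one, with constant $\rho,L,\Lambda$ and $H=O(\log N)$. For label-based allocations with $n\ge\log M$, $H$ is also constant. Appendix A.1 verifies this.

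For site estimates $\hat\psi^{(m)}$ we use the error measure of Li et al.,
$$\mathcal E=\Big(M^{-1}\sum_m\|\hat\psi^{(m)}-\hat\psi\|^2\Big)^{1/2}.$$

### 2.2 The Communication Model

Site $m$ listens to $d_m\ge1$ other sites. Put $w_{mj}=1/d_m$ if it listens to $j$, and $w_{mj}=0$ otherwise. Let $J=M^{-1}\mathbf 1\mathbf 1^\top$, and let $\sigma_w=\|(I-J)W\|$ be the mixing measure of Li et al. For $s\le1$ and fixed $\sigma<1$, define
$$\mathcal W(s,\sigma)=\{W:\mathrm{SE}(W)\le s,\ \sigma_w\le\sigma\},\qquad s_*=\frac{s}{1-\sigma}.$$
Let $\mathcal W(s,\sigma,D)$ be the subclass with directed diameter at most $D$.

A *word* is an integer of $B$ bits. In each round every site broadcasts a prescribed number of words and receives their exact averages over the sites it listens to. The *cost* $T$ is the total number of words broadcast per site. Local computation is unrestricted.

Sites know $M$, $N$ and the network class, and may use private and shared randomness. They have distinct names in $\{1,\dots,2M\}$ and know the names of the sites they listen to. They are not told which other names are in use. Section 4.3 removes this restriction.

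All our algorithms use $B=O(\log N)$. The notation $\tilde O$ hides powers of $\log N$ and dependence on $\sigma$ and $q$.

### 2.3 The Linear Bias Is Real

No choice of momentum removes the term that is linear in the imbalance.

**Proposition 1.** *Let $M$ be even and $20/M\le s\le1/4$. Take $K=2$ and $\alpha_1=1/2$, with all labels observed and the data sorted by class. There is $W\in\mathcal W(s,3/4,2)$ on which, for every $\eta\in(0,1]$, the limiting mixing weights of semi-supervised MNEM are at root mean square distance at least $s/12-O_p(N^{-1/2})$ from the whole-sample estimate.*

## 3. A Rounding-based Network EM Algorithm

### 3.1 The RNEM Algorithm

Suppose site $j$ holds $x_j\in[0,1]$, and every site wants $\bar x=M^{-1}\sum_jx_j$. Let $\tau$ be the least integer with $M\sigma^\tau\le1/20$. A *pass* on private inputs $y_j$ consists of $\tau$ rounds of averaging, followed by multiplication by $M$. It gives site $m$ the number
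$$Z_m(y)=M(W^\tau y)_m=\sum_jy_j+\sum_je_{mj}y_j,\qquad e_{mj}=M(W^\tau)_{mj}-1.\tag{1}$$

The unknown bias of $Z_m(x)$ is $b_m=\sum_je_{mj}x_j$. If the inputs are integers, the first sum in (1) vanishes modulo one. The fractional part of $Z_m(y)$ then measures the bias alone. We therefore transmit integers whose means are proportional to the $x_j$.

Fix an accuracy $\delta\in(0,1]$ and an odd integer $R$. Put $Q=\lceil\log_2(2/\delta)\rceil$ and $\lambda_\ell=2^\ell/(8M)$. Write $\langle z\rangle\in[-1/2,1/2)$ for $z$ modulo one.

**Step 1.** For $1\le\ell\le Q$ and $1\le r\le R$, site $j$ forms
$$\xi_j^{\ell,r}=\lfloor\lambda_\ell x_j+U_j^{\ell,r}\rfloor,$$
where the $U_j^{\ell,r}$ are independent and uniform on $[0,1)$. The sites run passes on $x$ and on all the $\xi^{\ell,r}$ in parallel.

**Step 2.** Site $m$ starts from $\hat b_0=0$ and computes
$$\hat b_\ell=\hat b_{\ell-1}+\lambda_\ell^{-1}\operatorname*{median}_{r\le R}\big\langle Z_m(\xi^{\ell,r})-\lambda_\ell\hat b_{\ell-1}\big\rangle,\qquad 1\le\ell\le Q.$$
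It outputs $\{Z_m(x)-\hat b_Q\}/M$.

RNEM starts all sites at a common $\psi^{(0)}$. At iteration $t$, site $j$ evaluates $\mathcal F_{(j)}(\psi^{(t,j)})$. Steps 1–2 are applied to each coordinate, after clipping to $[-H,H]$ and rescaling to $[0,1]$. The output of site $m$, on the original scale, is $\psi^{(t+1,m)}$.

### 3.2 Theoretical Properties of RNEM

**Proposition 2.** *Let $W\in\mathcal W(s,\sigma)$, and suppose that*
$$\delta\ge800s_*^2\qquad\text{or}\qquad Ms_*^2\le1/400.\tag{2}$$
*With probability at least $1-MQe^{-R/8}$, Steps 1–2 give every site an output within $\delta$ of $\bar x$. They use $\tau$ rounds and $(1+QR)\tau$ words of $O(\log(M\tau/\delta))$ bits.*

The square arises as follows. At scale $\lambda$, the signal in the fractional part is $\lambda b_m$, and the rounding noise has variance at most of order $\lambda Ms_*^2$. Decoding therefore works up to $\lambda\asymp1/(Ms_*^2)$, which determines $b_m/M$ to order $s_*^2$.

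**Theorem 1.** *Assume (A1)–(A3) and $W\in\mathcal W(s,\sigma)$. Let $\delta\in[1/N,1]$ satisfy (2), and let $R$ be the least odd integer above $40\log N$. Put $C_0=2\sqrt q\,\{1+\Lambda/(1-L)\}$, and suppose $\|\psi^{(0)}-\hat\psi\|+C_0H\delta\le\rho$. Then, with probability $1-O(tN^{-3})$ over the rounding,*
$$\max_m\|\psi^{(t,m)}-\hat\psi\|\le L^t\|\psi^{(0)}-\hat\psi\|+C_0H\delta.\tag{3}$$
*Each iteration uses $O(\log M)$ rounds and $O(\log^3N)$ words.*

Take $t$ of order $\log N$ and the smallest admissible $\delta$. For bounded $H$, every site is then within $O(s^2+1/N)$ of $\hat\psi$. Thus RNEM is asymptotically equivalent to the whole-sample estimator when $s=o(N^{-1/4})$. The same holds for every $n$ when $Ms_*^2\le1/400$. For arbitrary allocations, $s^2\log N=o(N^{-1/2})$ suffices.

For example, take $s=N^{-1/3}$ in Proposition 1. MNEM has error of order at least $N^{-1/3}$, while RNEM is efficient after $O(\log^2N)$ rounds.

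Theorem 1 also holds if $W$ changes from round to round within $\mathcal W(s,\sigma)$, independently of the rounding. Li et al. list dynamic networks as an open direction.

## 4. Limits of Any Algorithm

### 4.1 A Lower Bound

Fix the component means and covariances, and a constant $\rho_0\in(0,1/6]$. A *labeled instance* is a GMM with these components and weights
$$\Big(\alpha,\frac{1-\alpha}{K-1},\dots,\frac{1-\alpha}{K-1}\Big),\qquad|\alpha-1/2|\le\rho_0,$$
together with a label-based allocation. All labels are observed and the components are known. Lower bounds for these instances also apply when some labels are hidden, provided that the error is measured from $\psi_0$.

**Theorem 2.** *There are $c,C>0$, depending only on $\rho_0$, with the following property. Let $M$ be a multiple of $20$, $Ms^2\ge C$, $B\ge\log_2M$ and $1\le T\le cM/B$. For every algorithm of cost $T$, there are a network in $\mathcal W(s,3/4,2)$, a choice of names and a labeled instance such that*
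$$P\left\{\mathcal E\ge c\min\left(s^2,\frac{s}{\sqrt{TB}}\right)\right\}\ge\frac14.$$
*The same holds with $\psi_0$ in place of $\hat\psi$ in the definition of $\mathcal E$.*

Thus the error $s^2$ of RNEM cannot be improved with fewer than order $\min(M,s^{-2})$ bits per site. In the hard network a small fraction of the sites is heard twice as often as the rest. Their excess weight is nearly an integer, which fractional parts cannot reveal.

### 4.2 The Cost of Efficiency

The second term in Theorem 2 is also attained. It suffices to measure the influence of randomly selected sites.

**Theorem 3.** *On $\mathcal W(s,\sigma,D)$, a different averaging step gives (3) without condition (2), under the other assumptions of Theorem 1. Its cost per iteration is*
$$\tilde O\big(D\{1+\min(M,s^2/\delta^2)\}\big).$$

Labeled instances satisfy (A1)–(A3) with high probability. For small $\rho_0$, the parameter with $\alpha=1/2$ is a valid initial value. The upper and lower bounds therefore apply to a common class of problems. Taking $\delta\asymp N^{-1/2}$ gives the following.

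**Corollary 1.** *Consider label-based allocations with $n\ge\log M$, under the conditions of Section 2.1 and with a valid initial value. Let $M$ be a multiple of $20$, and fix $\sigma\in[3/4,1)$, $D\ge2$ and $\varepsilon>0$. Put*
$$s_{\rm crit}=\max(N^{-1/4},M^{-1/2}).$$
*Let $T^*$ be the least cost that guarantees $P(\mathcal E<\varepsilon N^{-1/2})>3/4$ on $\mathcal W(s,\sigma,D)$. For large $N$ and suitable constants $c,C$, up to powers of $\log N$,*
$$T^*\asymp\begin{cases}1,& s\le c\,s_{\rm crit},\\ \min(M,Ns^2),& s\ge C\,s_{\rm crit}.\end{cases}$$

Increasing the imbalance by a constant factor therefore raises the cost from polylogarithmic to about $\min(M,\sqrt N)$.

### 4.3 Numbered Sites

Eigenvector corrections assume that the sites are known to be numbered $1,\dots,M$. This knowledge lowers the cost above the threshold, but moves the threshold by at most logarithmic factors.

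**Theorem 4.** *Suppose the names are known to be $1,\dots,M$.*

*(a) The cost per iteration in Theorem 3 can be reduced to*
$$\tilde O\big(D\{1+\min(Ms^2,s^4/\delta^2)\}\big).$$

*(b) There is $c>0$, depending only on $\rho_0$, such that whenever $1\le TB\le cMs^2$, every algorithm of cost $T$ has*
$$P\{\mathcal E\ge cs^2/(TB)\}\ge1/4$$
*on some labeled instance and some network in $\mathcal W(s,3/4,2)$. This holds even if sites receive each neighbor's words separately.*

Part (b) shows that efficiency still requires order $(s/s_{\rm crit})^2$ bits. When $n\ge M$, the two parts match: efficiency costs $1+Ms^2$ words, up to logarithms. Averaging to any inverse-polynomial accuracy thus needs $\tilde O(1+Ms^2)$ words in place of the usual vectors of length $M$.

## 5. Concluding Remarks

For heterogeneous data, the balance condition $\mathrm{SE}(W)=o(N^{-1/2})$ can be relaxed to the scale $\max(N^{-1/4},M^{-1/2})$ at polylogarithmic cost. Above that scale the cost is given by Corollary 1.

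Several matters remain. We have not optimized constants or logarithms, and for a few dozen sites it is cheaper to exchange all local statistics. Our convergence guarantee is local, like that of Li et al. The lower bounds fix $\sigma$ and $D$, so they do not determine the best dependence on these quantities. Finally, for numbered sites with $n<M$, Theorem 4 locates the threshold but leaves a gap in the cost above it.

## Appendix A. Proofs for the Algorithms

### A.1 Conditions (A1)–(A3)

Near $\psi_0$, the summand defining $\mathcal F_{(m)}$ is bounded by $C(1+\|X_i\|^2)$. Its derivative is continuous and bounded by $C(1+\|X_i\|^4)$. Averaging the latter bound over the whole sample gives (A2) for every allocation.

By the uniform law of large numbers, with probability tending to one $\mathcal F$ is $L$-Lipschitz, with $L<1$, on a fixed ball of radius $2\rho$ about $\psi_0$. Random labeling within sites only adds conditionally centered terms of order $O_p(N^{-1/2})$. Since $\mathcal F(\psi_0)\to\psi_0$ in probability, the contraction principle gives a consistent fixed point $\hat\psi$ and (A1).

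Gaussian tails give $\max_i\|X_i\|^2\le C\log N$ with probability tending to one, which proves (A3). For a label-based allocation, condition on the labels. Each site's average of $\|X_i\|^2$ then exceeds a large constant with probability at most $e^{-2n}$. A union bound gives a constant $H$ when $n\ge\log M$.

### A.2 Proof of Proposition 1

We use the following identity here and in Appendix B. The uniform probability vectors on two nested sets of sizes $d\le d'$ are at squared distance $1/d-1/d'$.

Let $V$ be the first half of the sites, and let $V'$ consist of $\nu=\lfloor s(M-1)\rfloor$ sites in the second half. Sites in $V'$ listen only to $V$. Every other site listens to all sites but itself. The diameter is two, each column sum is within $\nu/(M-1)\le s$ of one, and
$$\sigma_w^2\le\|W-J\|_F^2\le\frac\nu M+\frac1{M-1}<\frac9{16}.$$

Let $\varpi$ be the stationary distribution of $W$. Then $\varpi_m\le2/M$, and stationarity gives $\varpi(V')=\nu/(M-1+\nu)\ge\nu/(2M)$. Rows in $V'$ put mass one on $V$, and other rows put mass at least $1/2-1/M$ on it. Hence
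$$\varpi(V)\ge\frac12+\frac{\nu-4}{4M}\ge\frac12+\frac s6.$$

Let $f$ be the vector of local class-1 frequencies. With all labels observed, the vector of estimates of $\alpha_1$ follows $v\mapsto(1-\eta)Wv+\eta f$. It converges to a limit with $\varpi^\top v=\varpi^\top f$. Sorting gives $\varpi^\top f=\varpi(V)+O_p(N^{-1/2})$, while $\hat\alpha_1=1/2+O_p(N^{-1/2})$. Finally, $|\varpi^\top v-\hat\alpha_1|$ is at most twice the root mean square of $v_m-\hat\alpha_1$. ∎

### A.3 Proof of Proposition 2

Fix a site $m$, and write $e_j=e_{mj}$ and $b=b_m$.

*Size of the weights.* Let $\iota_m$ be the $m$th unit vector, and put $z_t=M(W^\top)^t\iota_m-\mathbf 1$. Then $z_t\perp\mathbf 1$, so
$$z_{t+1}=W^\top(I-J)z_t+(W^\top\mathbf 1-\mathbf 1),\qquad\|z_{t+1}\|\le\sigma\|z_t\|+s\sqrt M.$$
Since $\|z_0\|\le M$ and $e=z_\tau$,
$$\sum_je_j^2\le u:=\big(s_*\sqrt M+1/20\big)^2.\tag{4}$$
If $Ms_*^2\le1/400$, then $u\le1/100$. Otherwise $u\le4Ms_*^2$. The same recursion proves (4) for a product of different matrices in $\mathcal W(s,\sigma)$. Because the passes run in parallel, they share the same $e$ in that case too.

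*Finite precision.* Round the transmitted values to a fixed grid in every round. Since $W$ does not increase the maximum norm, the errors at most add. The stated word length therefore gives every $Z_m$ to within $\delta/100$.

*Rounding noise.* We have $E\xi_j^{\ell,r}=\lambda_\ell x_j$ and $\operatorname{Var}\xi_j^{\ell,r}\le\min(\lambda_\ell,1/4)$. By (1),
$$Z_m(\xi^{\ell,r})=\text{integer}+\lambda_\ell b+\varepsilon_{\ell,r},\qquad\varepsilon_{\ell,r}=\sum_je_j(\xi_j^{\ell,r}-\lambda_\ell x_j).$$
Since $\lambda_\ell\le1/(2M\delta)$, either alternative in (2) gives
$$\operatorname{Var}\varepsilon_{\ell,r}\le u\min(\lambda_\ell,1/4)\le1/400.$$
Chebyshev's inequality yields $P(|\varepsilon_{\ell,r}|>1/10)\le1/4$. By Hoeffding's inequality, outside an event of probability $Qe^{-R/8}$, at every level more than half of the repetitions have $|\varepsilon_{\ell,r}|\le1/10$. Their total noise, including finite precision, is below $1/8$.

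*Decoding.* On this good event we show that $|\hat b_\ell-b|\le1/(8\lambda_\ell)$. For $\ell=0$ the claim is $|b|\le M$. It holds because $Z_m(x)$ and $\sum_jx_j$ both lie in $[0,M]$.

If the claim holds at level $\ell-1$, then $|\lambda_\ell(b-\hat b_{\ell-1})|\le1/4$. For a good repetition, this quantity plus the noise has absolute value below $3/8$, so reduction modulo one returns it exactly. The median is therefore within $1/8$ of $\lambda_\ell(b-\hat b_{\ell-1})$, which proves the claim at level $\ell$.

The output error is at most $2^{-Q}+\delta/100\le\delta$. A union bound over sites finishes the proof. ∎

If the inputs vanish outside a set $I$, the same proof applies with $u$ replaced by $\sum_{j\in I}e_j^2$. We use this in A.6.

### A.4 Proof of Theorem 1

Apply Proposition 2 conditionally on the past, to each coordinate at each iteration. With probability $1-O(tN^{-3})$ all these calls succeed. Put
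$$\bar\psi_0=\psi^{(0)},\qquad\bar\psi_{i+1}=M^{-1}\sum_j\mathcal F_{(j)}(\psi^{(i,j)}),\qquad\zeta=2H\sqrt q\,\delta.$$
We prove by induction on $i\le t$ that
$$\max_m\|\psi^{(i,m)}-\bar\psi_i\|\le\zeta,\qquad\|\bar\psi_i-\hat\psi\|\le L^i\|\psi^{(0)}-\hat\psi\|+\frac{\Lambda\zeta}{1-L}.$$
Both inequalities hold at $i=0$. At step $i$ they place $\bar\psi_i$ and all the iterates in $\mathcal U$. By (A3) no clipping occurs, so the first inequality holds at step $i+1$. By (A2), $\|\bar\psi_{i+1}-\mathcal F(\bar\psi_i)\|\le\Lambda\zeta$, and (A1) gives the second. Adding the two inequalities proves (3). ∎

This argument uses only the accuracy of the averaging step. For Theorems 3 and 4(a), it therefore suffices to give all sites $\bar x$ to within $\delta$, with failure probability $O(N^{-3})$. Below, all numbers are carried to a sufficiently high inverse power of $N$, so that finite precision contributes less than $\delta/2$.

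### A.5 Proof of Theorem 3

In $D$ rounds all sites can learn whether any site holds the bit 1. A site simply transmits 1 once it holds that bit or has received a positive average. Proceeding bit by bit, the sites can find a maximum, or let one site announce a number, at cost $O(D\log N)$. Announcing all inputs in decreasing order of names costs $\tilde O(DM)$.

For the other bound we may assume $u\le4Ms_*^2$, since otherwise Proposition 2 applies. Select a uniformly random site $j$ by taking the maximum of independent random keys of $O(\log N)$ bits. Ties have negligible probability. Site $j$ announces $x_j$, and a pass on its indicator gives each site $m$ the number $1+e_{mj}$.

The product $e_{mj}x_j$ has mean $b_m/M$, and by (4) its second moment is at most $4s_*^2$. An average of $\lceil64s_*^2/\delta^2\rceil$ independent copies is within $\delta/2$ of the mean with probability at least $3/4$. Take the median of $O(\log N)$ such averages and subtract it from $Z_m(x)/M$. ∎

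### A.6 Proof of Theorem 4(a)

Site 1 makes all decisions and announces them as in A.5. Write $e_j=e_{1j}$ and $u(I)=\sum_{j\in I}e_j^2$.

*Testing a known set $I$.* Run a pass with shared random signs $\zeta_j$ on $I$ and zeros elsewhere. Site 1 knows $\sum_{j\in I}\zeta_j$, so it obtains $\sum_{j\in I}e_j\zeta_j$. The square of this sum has mean $u(I)$ and variance at most $2u(I)^2$, as in Alon, Matias and Szegedy (1999). A median of means gives a test that accepts when $u(I)\le1/200$ and rejects when $u(I)>1/100$. Its error probability can be made any inverse power of $N$ at cost $\tilde O(D)$.

*Summing over a known set $I_0$.* If a set is accepted, site 1 finds its sum by Steps 1–2, using the remark after A.3. A rejected singleton announces its input. Any other rejected set is halved, and both halves are processed in the same way. At each depth at most $200u(I_0)$ sets are rejected. Hence $\sum_{j\in I_0}x_j$ is found at cost $\tilde O(D\{1+u(I_0)\})$. Taking all sites gives cost $\tilde O(D(1+Ms^2))$.

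*Subsampling.* Again assume $u\le4Ms_*^2$, and put $\phi=100u/(M\delta)^2$. Then $\phi u\le1600s_*^4/\delta^2$. If $\phi\ge1$, the preceding bound suffices.

Otherwise use shared randomness to include each site in $I_0$ independently with probability $\phi$. With probability at least $0.9$ we have $u(I_0)\le10\phi u$. Abort the trial, with output zero, if it exceeds the corresponding cost. One further pass gives $\sum_{I_0}(1+e_j)x_j$, and hence
$$\phi^{-1}\sum_{j\in I_0}e_jx_j.$$
This has mean $b_1$ and variance at most $u/\phi=(M\delta)^2/100$. A trial therefore ends within $M\delta/2$ of $b_1$ with probability above $3/4$. Site 1 takes the median of $O(\log N)$ trials, corrects $Z_1(x)$, and announces the result. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 From Estimation to Counting

Suppose an even number $g\le M/5$ of sites carry colors $\pm1$, with sum $\Delta$. Construct artificial data as follows. A site of color $+1$ receives $n$ observations from class 1. A site of color $-1$ receives $n$ observations from the uniform mixture of the other classes.

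Draw $N_0\sim\mathrm{Bin}(N,1/2)$. Fill the uncolored sites, in a fixed order, with $N_0-ng/2$ observations from class 1, followed by observations from the other classes. This is possible when $N_0\in[N/10,9N/10]$. Otherwise use any fixed data. The data at the uncolored sites do not depend on the colors.

**Lemma 1.** *There is $c_0\in(0,1/160]$, depending only on $\rho_0$, such that the following holds for $N\ge1/c_0$ and $|\Delta|\le c_0M$. Suppose that, on a given network, an algorithm has $P(\mathcal E<\delta)>3/4$ for every labeled instance. On the artificial data, $N_0$ and the outputs of any fixed set of at least $M/3$ sites determine $\Delta$ to within $6M\delta$, with probability at least $0.74$. The error $\mathcal E$ may be measured from either $\hat\psi$ or $\psi_0$.*

*Proof.* Put $\alpha=1/2+\Delta/(2M)$. Outside an exponentially unlikely event, the artificial number of class-1 observations is $N_0+n\Delta/2$. In a genuine sample with weight $\alpha$, that number is $\mathrm{Bin}(N,\alpha)$.

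These two laws have the same mean, and their variance ratio is $1-\Delta^2/M^2$. By the local de Moivre–Laplace theorem, each approaches its rounded normal approximation in total variation, uniformly in $\alpha\in[1/3,2/3]$. Their distance is therefore $o(1)+O(c_0^2)$.

Allocate the genuine sample by the same filling rule whenever possible. This allocation is label-based. Given a feasible class-1 count, the two data sets have the same law. For small $c_0$, they can thus be coupled to coincide, with $N_0$ in range, with probability at least $0.99$.

If $\mathcal E<\delta$, fewer than $M/9$ sites err by $3\delta$ or more. The median estimate of $\alpha_1$ over the chosen sites is then within $3\delta$ of the target. The target is either $N_0/N+\Delta/(2M)$ or $1/2+\Delta/(2M)$. ∎

### B.2 A Two-Party Lemma

Alice and Bob hold $a,a'\in\{-1,0,1\}^G$. Define a law $\mathsf P_{\nu,\epsilon}$ as follows. Choose a uniform set $S$ of $\nu$ coordinates, and then treat the coordinates independently.

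- For $j\in S$, the entries $a_j,a_j'$ are uniform signs with correlation $\epsilon$.
- For $j\notin S$, choose an owner $O_j$ uniformly from the two players. The owner's entry is uniform on $\{-1,0,1\}$, and the other entry is zero.

**Lemma 2.** *Let $1\le\nu\le G/2$ and $0\le\epsilon\le1/2$. For any randomized protocol exchanging $\beta$ bits on every input, the squared total variation distance between its transcript laws under $\mathsf P_{\nu,\epsilon}$ and $\mathsf P_{\nu,0}$ is at most $C_1\epsilon^2\nu\beta/G$. Here $C_1$ is an absolute constant.*

*Proof.* By convexity we may fix any shared randomness. We use two facts.

(i) Suppose the players hold independent pairs of uniform signs, each pair having correlation $\epsilon$. The transcript $\Pi$ of any interactive protocol with private randomness satisfies
$$\mathrm{KL}(P^\epsilon_\Pi\,\|\,P^0_\Pi)\le\epsilon^2I(\Pi;\text{inputs}),$$
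where the information is computed under correlation $\epsilon$. This follows by marginalization from inequality (10) of Hadar et al. (2019), a consequence of their Theorems 4 and 5.

(ii) Write $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. If each value of a random variable $z$ has probability at least $1/8$, then $I(\Pi;z)$ is within absolute constant factors of $\max_{z,z'}\mathsf h^2(P_z,P_{z'})$, where $P_z$ is the conditional law of $\Pi$. Indeed, the mixture $\bar P$ satisfies $P_z\le8\bar P$, so
$$\mathsf h^2(P_z,\bar P)\le\mathrm{KL}(P_z\|\bar P)\le\chi^2(P_z\|\bar P)\le(1+\sqrt8)^2\,\mathsf h^2(P_z,\bar P).$$
Convexity of $\mathsf h^2$ and the triangle inequality then give the claim.

Put $z_j=(a_j,a_j')$. Given $(S,O)$, the entries outside $S$ are private randomness. By (i) and the independence of the $z_j$, the divergence between the two transcript laws is at most
$$\epsilon^2I(\Pi;z_S\mid S,O)\le\epsilon^2\nu\,E\,I_1(\omega).\tag{5}$$
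Here $j$ is uniform in $S$, $S'=S\setminus\{j\}$, and
$$\omega=\big(j,\ S',\ z_{S'},\ (O_i)_{i\notin S}\big).$$
The quantity $I_1(\omega)$ is the mutual information between $\Pi$ and $z_j$ at that value of $\omega$.

Fix $\omega$, and let $P_{xy}$ be the transcript law when $z_j=(x,y)\in\{-1,0,1\}^2$. All remaining randomness is private, so $P_{xy}(\cdot)=f_x(\cdot)g_y(\cdot)$ for some nonnegative functions. Consequently
$$\mathsf h(P_{xy},P_{00})=\mathsf h(P_{x0},P_{0y})\le\mathsf h(P_{x0},P_{00})+\mathsf h(P_{0y},P_{00}).\tag{6}$$
Let $I_0(\omega)$ be the value of $I(\Pi;z_j\mid O_j)$ when coordinate $j$ is instead drawn by the rule for coordinates outside $S$. By (ii), each term on the right of (6) is $O(\sqrt{I_0(\omega)})$. A second application of (ii) gives $I_1(\omega)\le CI_0(\omega)$.

Now run the protocol under $\mathsf P_{\nu-1,\epsilon}$, with selected set $S'$, and choose $j$ uniformly outside $S'$. This produces the same law of $\omega$. Given $(S',z_{S'},O)$, the coordinates outside $S'$ are independent. Their mutual informations with $\Pi$ therefore sum to at most the entropy of $\Pi$, so
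$$(G-\nu+1)\,E\,I_0(\omega)\le\beta.$$
Substitute in (5) and apply Pinsker's inequality. ∎

### B.3 Proof of Theorem 2

Write $M=10h$ and $G=h/2$. Let $\nu$ be the largest multiple of four not exceeding $M\min(s^2/2,c_0)$. For $C$ large enough, $\nu\asymp Ms^2$ and $6400\le\nu\le h/16$. Draw $(a,a')$ as in B.2.

*The colored sites.* Reserve a name for each triple $(j,x,y)$ with $j\le G$ and $x,y=\pm1$, and give it color $-xy$. Alice takes the triples with $x=a_j$, and Bob takes those with $y=a_j'$. Each of these sets has even size, at most $h$, and color sum zero.

Each player pads their set to size $h+\nu/2$, using names of alternating colors from a separate reserved list. Call the resulting sets $V_{0,1}$ and $V_{0,2}$. Their intersection consists of the $\nu$ triples $(j,a_j,a_j')$ with $j\in S$. Hence their union $V_0$ has $2h$ sites and color sum
$$\Delta=\sum_{j\in S}a_ja_j'.$$

*The network.* Add eight fixed disjoint blocks $V_{r,i}$ of $h$ uncolored sites each, for $r\in\mathbb Z_5\setminus\{0\}$ and $i=1,2$. Fewer than $2M$ names have been reserved in total. Put $V_r=V_{r,1}\cup V_{r,2}$. Every site in group $V_r$ listens to
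$$V_{r-1,1}\cup V_{r+1,1}\cup V_{r-2,2}\cup V_{r+2,2},$$
which is one block from each other group. The in-degree is $4h$ in $V_0$ and $4h+\nu/2$ elsewhere. Each site is heard by a whole group, and everyone outside that group hears part of it. The diameter is therefore two.

A site in exactly one block has column sum in $[1-\nu/(8h),1]$. The $\nu$ sites in two blocks have column sums in $[1,2]$. Thus
$$\|W^\top\mathbf 1-\mathbf 1\|^2\le\nu+10h\Big(\frac\nu{8h}\Big)^2\le2\nu\le Ms^2.$$

To bound $\sigma_w$, form $W_0$ by keeping half of the intersection only in $V_{0,1}$ and the other half only in $V_{0,2}$. Then $W_0$ is doubly stochastic and equals $P_1P_2^\top/(4h)$. Here the columns of $P_1$ indicate the five groups, and those of $P_2$ indicate the sets they listen to. Any two groups listen to exactly one common block, so
$$P_1^\top P_1=2hI_5,\qquad P_2^\top P_2=h(3I_5+\mathbf 1\mathbf 1^\top).$$
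The nonzero squared singular values of $W_0$ are therefore $1$, once, and $3/8$, four times. Moreover,
$$\|W-W_0\|_F^2=8h\Big(\frac1{4h}-\frac1{4h+\nu/2}\Big)\le\frac\nu{4h}\le\frac1{64}.$$
It follows that $\sigma_w\le\sqrt{3/8}+1/8<3/4$.

*The simulation.* Shared randomness supplies $N_0$, and the artificial data and random bits for every reserved name. Alice simulates $V_{0,1}$, $V_1$ and $V_{-1}$. Bob simulates $V_{0,2}$, $V_2$ and $V_{-2}$. Each player knows the names heard by every site they simulate.

For each transmitted word, each player announces the sums over their five blocks. These ten sums determine all neighborhood averages. Sites in the intersection are simulated identically by both players. Including one final decision bit, the protocol exchanges $\beta\asymp TB$ bits. The same instructions can be followed on every input, as Lemma 2 requires.

*The contradiction.* Put
$$\epsilon^2=\min\Big\{\frac14,\ \frac{G}{10C_1\nu\beta}\Big\},\qquad\delta=\frac{\epsilon\nu}{24M}\asymp\min\Big(s^2,\frac s{\sqrt{TB}}\Big).$$
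For $c$ small enough, $TB\le cM$ implies $\epsilon^2\nu\ge1600$. The mean of $\Delta$ is $\epsilon\nu$ under $\mathsf P_{\nu,\epsilon}$ and zero under $\mathsf P_{\nu,0}$. Its variance is at most $\nu$, so it deviates from its mean by less than $\epsilon\nu/4$ with probability at least $0.99$.

Suppose the algorithm always had $P(\mathcal E<\delta)>3/4$. Lemma 1, applied to the $2M/5$ sites in $V_1\cup V_{-1}$, lets Alice estimate $\Delta$ to within $\epsilon\nu/4$ with probability at least $0.74$. Comparing her estimate with $\epsilon\nu/2$ identifies the law with probability at least $0.73$ in both cases.

The transcript laws would then be at total variation distance at least $0.46$. Lemma 2 bounds this distance by $\sqrt{0.1}<0.46$, a contradiction. ∎

### B.4 Proof of Theorem 4(b)

Put $G=C_2TB$ for a large integer constant $C_2$. Let $\kappa$ be the largest even integer with
$$\nu:=\kappa G\le M\min(s^2/2,c_0).$$
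For $c$ small enough, $\kappa\ge2$ and $\kappa\asymp Ms^2/(TB)$.

*The network.* The players hold $a,a'\in\{-1,0,1\}^G$, with $a_j+a_j'\ne0$ for every $j$. Divide $\nu$ fixed sites, called leaves, into $G$ bundles of size $\kappa$. Bundle $j$ has color $\gamma_j=\operatorname{sign}(a_j+a_j')$, which equals each nonzero entry of $(a_j,a_j')$.

The other $M'=M-\nu$ sites form the core. Every site listens to all core sites other than itself. One core site, Alice's hub, also listens to the bundles with $a_j\ne0$. Another, Bob's hub, also listens to those with $a_j'\ne0$. Every leaf is heard by a hub, so the diameter is two.

Leaf column sums lie in $[0,1]$, and core column sums lie in $[1,1+\nu/(M'-1)]$. Hence $\|W^\top\mathbf 1-\mathbf 1\|^2\le2\nu\le Ms^2$. If $v$ is the uniform probability vector on the core, then
$$\sigma_w^2\le\|W-\mathbf 1v^\top\|_F^2\le\frac5{M'-1}<\frac9{16}.$$

*The simulation.* Use the artificial data of B.1, generated by shared randomness for each site and each possible color. Each player simulates their own hub, the leaves it hears, and all core sites other than the hubs. They know the colors of these leaves. Exchanging the hubs' words takes $2TB$ bits and reproduces every individual message they need.

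Suppose the algorithm always had $P(\mathcal E<\delta)>3/4$ for $\delta=\kappa/(13M)$. Since $\Delta=\kappa\sum_j\gamma_j$, Lemma 1 lets Alice recover $\sum_j\gamma_j$ exactly with probability at least $0.74$. Define
$$\chi_j=3\gamma_j-2(a_j+a_j')\in\{-1,1\}.$$
Once Bob sends $\sum_ja_j'$, Alice knows $\sum_j\chi_j$ and hence $\prod_j\chi_j$. She announces this product. The protocol uses $\beta\le2TB+\log_2(2G+1)+2$ bits, and its output has correlation at least $0.48$ with the product on every input.

*The contradiction.* Take the uniform law on the $6^G$ admissible inputs, and fix the randomness so that the correlation remains at least $0.48$. Let $\mathsf X$ be the $3\times3$ matrix of values of $\chi$, with zero where $a+a'=0$. Its rows are the cyclic shifts of $(0,1,-1)$, so $\|\mathsf X\|=\sqrt3$.

The protocol partitions the inputs into at most $2^\beta$ rectangles. Each contributes at most
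$$6^{-G}\,3^G\,\|\mathsf X^{\otimes G}\|=(\sqrt3/2)^G$$
to the correlation. For large $C_2$ we have $2^\beta(\sqrt3/2)^G<0.48$, a contradiction. Since $\delta\asymp s^2/(TB)$, the theorem follows. ∎
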